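\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ncal}{n_{\mathrm{cal}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Set-Valued Policy Learning with Finite-Sample Coverage\\
and Minimal Cardinality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-valued policy gives the clinician a short list of treatments, which should contain the best one with a prescribed probability $1-\alpha$. The best treatment is never observed. For this reason, the conformal guarantee of Fuentes-Vicente et al.\ (2026) needs stochastic dominance conditions and a randomness level above an unknown threshold. We remove both requirements and determine how short a valid list can be. For bounded outcomes and unknown propensity scores with a known lower bound, we give a procedure that computes its randomness level from the data. Its output contains all optimal treatments with probability at least $1-\alpha$, at every sample size. For every law with nonatomic covariates, its expected cardinality converges to a limit that no uniformly valid procedure can undercut at any sample size. The result extends to models in which a black-box regression has a known error bound. For smooth laws with finitely many outcome values, the limit is reached at the minimax rate. For randomized trials, we describe the limit through explicit inequalities between integrated quantiles, which tell exactly when informative lists exist.
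\end{abstract}

\section{Introduction}
\label{sec:intro}

Individualized treatment rules are meant to give each patient the treatment with the best expected outcome. Data often cannot single out that treatment, and a rule that names one anyway hides this from the clinician. Fuentes-Vicente, Even, Dormion, Chambaz, Shalit and Josse~\cite{FV} therefore proposed to recommend a set of treatments. Such a set is reliable if it contains an optimal treatment with probability at least $1-\alpha$, and useful if it is also small.

Their conformal method calibrates on estimated optimal treatments, each replaced by a uniformly random treatment with probability $r$. Under two stochastic dominance conditions, their coverage theorem~\cite[Theorem~2]{FV} applies when $r=1$ or when $r$ exceeds a threshold $\bar r$. As they point out, $\bar r$ involves the unobserved optimal treatments. At $r=1$ the sets contain on average at least $K(1-\alpha)$ of the $K$ treatments, which is what one gets by discarding treatments at random. This leaves two questions. Can coverage be guaranteed by a computable procedure with smaller sets? If so, how small can the sets be? We answer both.

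\medskip\noindent\textbf{Contributions:}
We introduce \emph{plausible labels}, which describe the optimal treatments that no sample can rule out, and the smallest expected cardinality $\Lambda_\alpha(P)$ that covers each of them (Section~\ref{sec:labels}). We then construct observable scores, called \emph{certificates}, whose means bound miscoverage and lose nothing when optimized (Section~\ref{sec:cert}). Our main result (Theorem~\ref{thm:main}) shows that learning and calibrating a certificate gives finite-sample coverage of all optimal treatments, with expected cardinality tending to $\Lambda_\alpha(P)$. It also shows that $\Lambda_\alpha(P)$ is a lower bound for every valid procedure. Theorem~\ref{thm:rate} gives the minimax rate of this convergence, and Proposition~\ref{prop:needed} shows that our bounds on outcomes and propensities cannot be dropped. Finally, Theorem~\ref{thm:hall} describes the plausible labels of a randomized trial in closed form (Section~\ref{sec:cases}).

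\medskip\noindent\textbf{Related work:}
The closest result is~\cite[Theorem~2]{FV}, which builds on conformal prediction with noisy or estimated labels~\cite{Alaa,Sesia}. The greatest lower bound method of the same paper takes pointwise confidence bounds for the conditional means as input, and we do not assume that these are available. Later work concerns realized potential outcomes, whereas our target is the maximizer of their conditional means. Zheng and Jin~\cite{ZJ} cover the outcome under a learned action. Jin and Egami~\cite{JE} control the probability of individual harm for binary treatments and outcomes. Their guarantee holds in finite samples for randomized experiments and asymptotically for observational studies, and they prove optimality under partial identification. Tao, Zhou and Yang~\cite{TZY} show that distribution-free prediction sets for individual treatment effects are trivial.

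Several of our tools come from elsewhere. The lower bound hides a latent variable in the fine structure of the covariates. This device was used for conditional means by Barber~\cite{Barber} and by Lee and Barber~\cite{LB}, and a version with small cells appears in~\cite{TZY}. Learning a dual solution on one fold and averaging it on another is the strategy of Ji, Lei and Spector~\cite{JLS} for partially identified effects. Models given by a ball around a pilot estimate follow Balakrishnan, Kennedy and Wasserman~\cite{BKW}. Smallest prediction sets are derived in~\cite{SLW} for a known label law and in~\cite{Jav} for a given convex family of label laws. In our problem, finding the right family is the main task. One of its defining conditions is the obedience constraint of information design~\cite{BM}. Doval and Eilat~\cite{DE} characterize obedient action laws under a known prior, while in Theorem~\ref{thm:hall} only the marginal law of each payoff is known. Its proof uses the greedy argument of Edmonds~\cite{Edmonds}.

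\section{Background and Notations}
\label{sec:background}

The data are $n\ge2$ independent copies $\cD_1,\dots,\cD_n$ of $\cD=(X,A,Y)\sim P$, with covariates $X\in\mathbb R^d$, treatment $A\in\cA=\{1,\dots,K\}$, $K\ge2$, and outcome $Y$. Write $P_X$ for the law of $X$, and
\[
e(a|x)=P(A=a\mid X=x),\quad \mu(x,a)=E[Y\mid X=x,A=a],\quad
\Pi^\star(x)=\argmax_{a\in\cA}\mu(x,a).
\]
Under consistency, overlap and unconfoundedness, $\Pi^\star(x)$ is the set of optimal treatments. Every observed law with $e>0$ arises from potential outcomes satisfying these conditions, so we work with observed laws only. All functions are Borel measurable.

Fix a \emph{propensity floor} $\eta(a|x)\ge\eta_0>0$ with $\sum_a\eta(a|x)\le1$, a \emph{pilot} regression $\mu_0(x,a)\in[0,1]$, and an \emph{error budget} $\eps\in(0,K+1]$. These are known to the analyst.

\begin{assumption}\label{ass:model}
Almost surely, $Y\in[0,1]$ and $e(a|X)\ge\eta(a|X)$ for all $a$. Moreover,
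$E\|\mu(X,\cdot)-\mu_0(X,\cdot)\|_1\le\eps$.
\end{assumption}

Let $\cM$ be the set of laws satisfying Assumption~\ref{ass:model}. For $\eps=K+1$ the last condition is void, and we call the model \emph{pilot-free}. This is the default case, in which nothing is assumed about $\mu$. A randomized trial corresponds to $\eta=e$, and an observational study with only an overlap bound to $\eta\equiv\eta_0$.

\medskip\noindent\textbf{Coverage.}
A procedure maps the data, an independent random seed and a point $x$ to a set $\hat C(x)\subseteq\cA$. Let $X_{n+1}\sim P_X$ be a new patient and fix $\alpha\in(0,1)$. Following~\cite{FV}, \emph{marginal} and \emph{strict} coverage mean, respectively,
\[
\Pr\big(\Pi^\star(X_{n+1})\cap\hat C(X_{n+1})\ne\emptyset\big)\ge1-\alpha,
\qquad
\Pr\big(\Pi^\star(X_{n+1})\subseteq\hat C(X_{n+1})\big)\ge1-\alpha .
\]
A procedure is \emph{valid} if it has marginal coverage under every $P\in\cM$. We abbreviate $E|\hat C(X_{n+1})|$ to $E|\hat C|$.

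\medskip\noindent\textbf{The trivial cardinality.}
Keeping each treatment with probability $1-\alpha$ is valid and gives $E|\hat C|=K(1-\alpha)$. The algorithm of~\cite{FV} at $r=1$ does no better. It is then split conformal prediction for an independent uniform label, and it covers that label with probability $E|\hat C|/K\ge1-\alpha$.

\section{Plausible labels}
\label{sec:labels}

We first describe what a valid procedure must protect against. Let $\gamma(x)=1-\sum_a\eta(a|x)$. The propensity vectors allowed at $x$ are the convex combinations of
\[
e_b(a|x)=\eta(a|x)+\gamma(x)\one\{a=b\},\qquad b\in\cA .
\]

\begin{definition}[Plausible label]\label{def:plausible}
Let $T=(J,B)\in\cA^2$ be defined jointly with $\cD\sim P$, and set $M(x,t,a)=E[Y\mid X=x,T=t,A=a]$. We call $J$ a plausible label if
\begin{enumerate}
\item[(P1)] $\Pr(A=a\mid X,T)=e_B(a|X)$ almost surely, for all $a$;
\item[(P2)] $J\in\argmax_aM(X,T,a)$ almost surely;
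\item[(P3)] $E\|M(X,T,\cdot)-\mu_0(X,\cdot)\|_1\le\eps$.
\end{enumerate}
We write $\cQ$ for the set of functions $q=(q_a)_{a\in\cA}$ with $q_a(x)=\Pr(J=a\mid X=x)$ for some plausible $J$.
\end{definition}

One can think of $T$ as a patient type that is determined by $x$, but varies with $x$ too quickly for a sample to detect. The true regression would then be $M$, the law would still belong to $\cM$, and the optimal treatment would be $J$.

\begin{definition}[Minimal cardinality]\label{def:Lambda}
Describe a randomized set-valued policy by its inclusion probabilities $p:\mathbb R^d\to[0,1]^K$, and define
\[
\Lambda_\alpha(P)=\inf\Big\{E\sum_ap_a(X):\ E[p_J(X)]\ge1-\alpha\text{ for every plausible }J\Big\}.
\]
\end{definition}

\begin{proposition}\label{prop:formula}
For every $P\in\cM$,
\begin{equation}\label{eq:formula}
\Lambda_\alpha(P)=\sup_{\lambda\ge0,\ q\in\cQ}\Big\{E\sum_a\min\{1,\lambda q_a(X)\}-\lambda\alpha\Big\}.
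\end{equation}
Moreover $\Lambda_\alpha(P)\le K(1-\alpha)$, with equality if and only if $\cQ$ contains the constant $(1/K,\dots,1/K)$.
\end{proposition}

The proof is in Appendix~\ref{app:formula}.

\section{Certificates of coverage}
\label{sec:cert}

We next bound miscoverage by the mean of an observable score. Let $W_{ba}=\one\{A=a\}/e_b(a|X)$. These weights do not involve the unknown propensity score.

\begin{definition}[Certificate]
A parameter $\theta=(p,\xi)$ consists of inclusion probabilities $p$ and multipliers $\xi=(\beta,\omega,\zeta,\kappa)$. Here $\kappa\ge0$ is a constant, and $\beta_{jba},\omega_{jba},\zeta_{jba}$, for $j,b,a\in\cA$, are bounded functions of $x$ with $\omega_{jba}\ge0$ and $|\zeta_{jba}|\le\kappa$. The certificate is $\phi_\theta(\cD)=\max_{j,b}\psi_{jb}(\cD)$, where
\begin{align*}
\psi_{jb}(\cD)=1-p_j(X)+\kappa\eps+\sum_a\Big\{&\beta_{jba}(X)(W_{ba}-1)+\omega_{jba}(X)(W_{bj}-W_{ba})Y\\
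&+\zeta_{jba}(X)W_{ba}\big(Y-\mu_0(X,a)\big)\Big\}.
\end{align*}
\end{definition}

The term $1-p_j$ is the risk of omitting treatment $j$. The three families of multipliers correspond to (P1), (P2) and (P3).

\begin{proposition}[Certificates are valid and sharp]\label{prop:dual}
For every $P\in\cM$ and all inclusion probabilities $p$,
\[
E\Big[1-\min_{a\in\Pi^\star(X)}p_a(X)\Big]\ \le\ \max_{J\ \mathrm{plausible}}E[1-p_J(X)]\ =\ \inf_\xi E[\phi_{(p,\xi)}(\cD)].
\]
\end{proposition}

The proof is in Appendix~\ref{app:dual}. Badly chosen multipliers therefore make the bound loose, but never wrong.

\section{Certified set-valued policy learning}
\label{sec:learning}

\subsection{The procedure}

Split the sample into a training fold of size $\lceil n/2\rceil$ and a calibration fold of size $\ncal=\lfloor n/2\rfloor$. Fix $L\ge1$ and put $H=3KL/\eta_0$. If all multipliers are bounded by $L$ in absolute value, then $|\phi_\theta|\le H$ (Lemma~\ref{lem:bound}).

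\medskip\noindent\textbf{1. Learning a policy and its certificate:}
Partition $\mathbb R^d$ into $N$ cells. Let $\Theta$ be the set of parameters that are constant on each cell and have multipliers bounded by $L$. Define
\[
G(\theta)=E\sum_ap_a(X)+\frac K\alpha\big(E[\phi_\theta(\cD)]-\alpha\big)_+ ,
\]
and let $\hat G$ be the same expression with training averages in place of expectations. Since $\phi_\theta$ is a maximum of affine functions of $\theta$, minimizing $\hat G$ over $\Theta$ is a linear program.

\medskip\noindent\textbf{2. Calibrating the randomness level:}
As in~\cite{FV}, a randomness level enlarges the sets. Here it acts on the inclusion probabilities, and it is computed from the calibration fold.

\begin{algorithm}[ht]
\caption{Certified set-valued policy learning}\label{alg}
\begin{algorithmic}
\State Compute the minimizer $\hat\theta=(\hat p,\hat\xi)$ of $\hat G$ over $\Theta$ with smallest Euclidean norm.
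\State Let $\bar\phi$ be the average of $\phi_{\hat\theta}(\cD_i)$ over the calibration fold.
\State Set $\hat r=1-\min\Big\{1,\ \exp\Big(1-\dfrac{\bar\phi}{\alpha}-\dfrac{H^2}{2\ncal\alpha^2}\Big)\Big\}$.
\State Draw an independent $U$, uniform on $(0,1)$.
\State \Return $\hat C(x)=\{a\in\cA:\ U\le\hat r+(1-\hat r)\hat p_a(x)\}$.
\end{algorithmic}
\end{algorithm}

We call the tuning \emph{regular} if the cells are cubes of side $h_n\to0$ tiling $[-R_n,R_n]^d$, with $R_n\to\infty$, together with one outer cell, and if $L_n\to\infty$ and $L_n^2N_n/n\to0$. Such a tuning does not depend on $P$.

\subsection{Coverage and optimality}

\begin{theorem}[Coverage with minimal cardinality]\label{thm:main}
Let $P\in\cM$, and let $\hat C$ be the output of Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] For every $n\ge2$,
\[
\Pr\big(\Pi^\star(X_{n+1})\subseteq\hat C(X_{n+1})\big)\ge1-\alpha .
\]
This remains true if $\hat\theta$ is learned from the training fold by any other method, with multipliers bounded by $L$.
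\item[(ii)] For a universal constant $c$,
\begin{equation}\label{eq:oracle}
E|\hat C|\le\inf_{\theta\in\Theta}G(\theta)+c\,\frac{KH}\alpha\sqrt{\frac{NK^3}n}.
\end{equation}
Under regular tuning, $\limsup_nE|\hat C|\le\Lambda_\alpha(P)$.
\item[(iii)] Suppose that $P_X$ is nonatomic and $E\|\mu(X,\cdot)-\mu_0(X,\cdot)\|_1<\eps$. Then every valid procedure $\tilde C$ satisfies, for every $n$,
\[
E|\tilde C|\ge\Lambda_\alpha(P).
\]
More precisely, $\tilde p_a(x)=\Pr(a\in\tilde C(x))$ satisfies $E[\tilde p_J(X)]\ge1-\alpha$ for every plausible $J$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The strict inequality in (iii) always holds in the pilot-free model.

Part (i) replaces the unknown threshold $\bar r$ of~\cite[Theorem~2]{FV} by a statistic. It needs no dominance or continuity condition, and it gives strict coverage. Under the conditions of (iii) and regular tuning, $E|\hat C|\to\Lambda_\alpha(P)$. A single procedure is thus asymptotically optimal at each such law, even against competitors that have only marginal coverage. The method of~\cite{FV} with a small or tuned $r$ may have expected cardinality below $\Lambda_\alpha(P)$ at such a law. Part (iii) shows that it then undercovers under another law in $\cM$.

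Smoothness plays no role in coverage, but it governs how fast the limit is reached. Consider the pilot-free model with a floor $\eta$ that does not depend on $x$. Fix a finite set $\mathcal Y\subset[0,1]$, $s\in(0,1]$ and $C_0>0$. Write $P^x$ for the law of $(A,Y)$ given $X=x$. Let $\mathcal H$ be the set of laws in $\cM$ with $X\in[0,1]^d$, $Y\in\mathcal Y$ and $\mathrm{TV}(P^x,P^{x'})\le C_0\|x-x'\|^s$.

\begin{theorem}[Minimax excess cardinality]\label{thm:rate}
There are positive constants $L_0=L_0(K,\eta,\mathcal Y)$, $C_1$ and $C_2$, independent of $n$, with the following properties.
\begin{enumerate}
\item[(i)] Run Algorithm~\ref{alg} with $L=L_0$, cubes of side $h=1/\lceil n^{1/(2s+d)}\rceil$ tiling $[0,1]^d$, and one outer cell. Then
\[
\sup_{P\in\mathcal H}\big\{E|\hat C|-\Lambda_\alpha(P)\big\}\le C_1n^{-s/(2s+d)}.
\]
\item[(ii)] Let $K=2$, $\eta\equiv1/2$, $\mathcal Y=\{0,1\}$ and $\alpha<1/4$. For all large $n$, every valid procedure satisfies
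\[
\sup_{P\in\mathcal H}\big\{E|\tilde C|-\Lambda_\alpha(P)\big\}\ge C_2n^{-s/(2s+d)}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rate}. Unlike~\cite[Theorem~2]{FV}, our results use a known outcome range and a known propensity floor. If either is dropped, a guarantee that holds uniformly over the laws forces the trivial cardinality.

\begin{proposition}\label{prop:needed}
Let $P\in\cM$ have nonatomic $P_X$. Suppose that $\tilde C$ has marginal coverage over one of the following classes:
\begin{enumerate}
\item[(a)] all laws under which $(X,A)$ is distributed as under $P$ and $Y$ is bounded by some constant;
\item[(b)] all laws with covariate law $P_X$, $Y\in[0,1]$ and propensities bounded below by some positive constant.
\end{enumerate}
Then $E|\tilde C|\ge K(1-\alpha)$ under $P$.
\end{proposition}

The proof, in Appendix~\ref{app:needed}, adapts arguments of Bahadur and Savage~\cite{BS} and of~\cite{TZY}.

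\begin{remark}
(i) In Theorem~\ref{thm:main}(i), $\hat p$ can be the indicator of any set-valued policy fitted on the training fold, including either method of~\cite{FV}. Learning only the multipliers and then calibrating gives that policy a finite-sample guarantee.

(ii) As in~\cite{FV}, sets may be empty. To forbid this, impose $\sum_ap_a\ge1$ in Definition~\ref{def:Lambda} and in $\Theta$, and draw the set by systematic sampling~\cite{Madow}. That is, lay intervals of lengths $\hat r+(1-\hat r)\hat p_a(x)$ end to end and keep those that meet $U+\mathbb Z$. The inclusion probabilities are unchanged, and the new constraint is preserved by averaging. The same proof then gives Theorem~\ref{thm:main} for procedures with nonempty outputs, with marginal coverage in part (i).
\end{remark}

\section{Worked cases}
\label{sec:cases}

\subsection{Randomized trials}

Let $F_{x,a}^{-1}$ be the quantile function of $Y$ given $X=x$ and $A=a$. For $t\in[0,1]$, define its lower and upper integrals
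\[
\ell_a(x,t)=\int_0^tF_{x,a}^{-1}(v)\,dv,\qquad u_a(x,t)=\int_{1-t}^1F_{x,a}^{-1}(v)\,dv .
\]

\begin{theorem}[Plausible labels in a trial]\label{thm:hall}
Consider the pilot-free model with $\eta=e$. A function $q$ with values in the probability simplex belongs to $\cQ$ if and only if, for $P_X$-almost every $x$,
\begin{equation}\label{eq:hall}
\ell_a\Big(x,\sum_{j\in S}q_j(x)\Big)\le\sum_{j\in S}u_j\big(x,q_j(x)\big)
\qquad\text{for all }a\in\cA,\ S\subseteq\cA\setminus\{a\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:hall}. Together with~\eqref{eq:formula}, this expresses $\Lambda_\alpha(P)$ through the conditional quantiles of the $K$ arms. For the rest of this subsection, let $P_X$ be nonatomic.

\medskip\noindent\textbf{When informative sets exist:}
By Proposition~\ref{prop:formula} and Theorem~\ref{thm:main}, a valid procedure can beat $K(1-\alpha)$ at $P$ for some $n$ exactly when the uniform law violates~\eqref{eq:hall} with positive probability. For $K=2$, let $\sigma(x,a)=u_a(x,\frac12)-\ell_a(x,\frac12)$ be the mean absolute deviation of the outcome from its median. Since $u_a(x,\frac12)+\ell_a(x,\frac12)=\mu(x,a)$, the criterion reads
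\[
\Pr\big(|\mu(X,1)-\mu(X,2)|>\sigma(X,1)+\sigma(X,2)\big)>0 .
\]

\noindent\textbf{Binary outcomes:}
Here $u_a(x,t)=\min\{t,\mu(x,a)\}$ and $\ell_a(x,t)=(t-1+\mu(x,a))_+$. Hence~\eqref{eq:hall} reduces to
\begin{equation}\label{eq:binary}
\sum_{j\ne a}\big(q_j(x)-\mu(x,j)\big)_+\le1-\mu(x,a),\qquad a\in\cA .
\end{equation}
Suppose that at each $x$ one treatment succeeds with probability at least $1-\delta$, and the others with probability at most $\delta$. Then every plausible label equals that treatment with probability at least $1-K\delta$. If $K\delta\le\alpha$, we get $\Lambda_\alpha(P)\le1$, against at least $K(1-\alpha)$ for~\cite{FV} at $r=1$. In the other direction, let $K=2$ and $|\mu(X,1)-\mu(X,2)|\le1/2$ almost surely. Then the uniform law satisfies~\eqref{eq:binary}, and no valid procedure beats random discarding, however large the trial.

\subsection{Observational studies and accurate pilots}

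\noindent\textbf{Separated outcomes:}
Suppose that at each $x$ the outcome support of the best treatment lies strictly above those of the others. Conditioning on $T$ preserves this order, so every plausible label is the best treatment. Hence $\Lambda_\alpha(P)=1-\alpha$, however small the propensity floor is.

\medskip\noindent\textbf{Noisy outcomes with a good pilot:}
Let $\Gamma(x,a)=\max_{a'}\mu_0(x,a')-\mu_0(x,a)$. By (P2), $\Gamma(X,J)\le\|M(X,T,\cdot)-\mu_0(X,\cdot)\|_1$. Then (P3) and Markov's inequality give
\[
\Lambda_\alpha(P)\le E\big|\{a:\Gamma(X,a)\le\eps/\alpha\}\big| .
\]
An error budget that is small compared with the pilot's gaps therefore restores informative sets at any noise level.

\section{Conclusion}

Optimal treatments can be covered in finite samples without dominance conditions or an oracle randomness level. With nonatomic covariates the price is exactly $\Lambda_\alpha(P)$, and one linear program followed by a scalar calibration attains it in the limit. When outcomes are noisy compared with treatment effects, this price can equal the trivial cardinality, and an additional assumption such as an error budget is then unavoidable. Our results are theoretical. The constant $H$ is conservative, and partitions are poorly suited to high dimensions. Since coverage holds for any learner of the certificate, more flexible learners can be used without losing the guarantee.

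\appendix

\section{Details on plausible labels and certificates}

We use the following case of Sion's minimax theorem~\cite{Sion}. Consider a real function on a product of two convex subsets of topological vector spaces, one of which is compact. If the function is affine and continuous in each argument, then the infimum over one argument and the supremum over the other commute.

\subsection{Preliminary lemmas}

A joint law of $(\cD,T)$ is described by the functions $w_{jb}(\cD)=\Pr(T=(j,b)\mid\cD)$. These range over
\[
\mathcal W=\Big\{w\in L^2(P)^{K^2}:\ w\ge0,\ \sum_{j,b}w_{jb}=1\Big\},
\]
which is convex, closed and bounded, hence weakly compact. Let $\mathcal W_0$ be the subset on which (P1)--(P3) hold.

\begin{lemma}\label{lem:linear}
An element $w\in\mathcal W$ belongs to $\mathcal W_0$ if and only if
\begin{align}
&E[w_{jb}(W_{ba}-1)\mid X]=0\quad\text{a.s., for all }j,b,a,\label{eq:l1}\\
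&E[w_{jb}(W_{bj}-W_{ba})Y\mid X]\ge0\quad\text{a.s., for all }j,b,a,\label{eq:l2}\\
&\sum_{j,b,a}E\Big|E\big[w_{jb}W_{ba}(Y-\mu_0(X,a))\mid X\big]\Big|\le\eps.\label{eq:l3}
\end{align}
Under~\eqref{eq:l1}, the left sides of~\eqref{eq:l3} and (P3) are equal.
\end{lemma}

\begin{proof}
Let $q_{jb}(X)=E[w_{jb}\mid X]$. Condition (P1) says that $E[w_{jb}\one\{A=a\}\mid X]=q_{jb}(X)e_b(a|X)$, which is~\eqref{eq:l1}. When it holds,
\[
E[w_{jb}W_{ba}Y\mid X]=q_{jb}(X)\,M(X,(j,b),a).
\]
Substituting this in~\eqref{eq:l2} and~\eqref{eq:l3} gives (P2) and (P3).
\end{proof}

\begin{lemma}\label{lem:true}
Let $P\in\cM$, and let $j(x)\in\Pi^\star(x)$ be measurable. Then $J=j(X)$ is plausible, for a type $T$ with $M(X,T,\cdot)=\mu(X,\cdot)$.
\end{lemma}

\begin{proof}
Put $\pi_b(x)=(e(b|x)-\eta(b|x))/\gamma(x)$ if $\gamma(x)>0$, and $\pi_b(x)=1/K$ otherwise. Then $\pi(x)$ is a probability vector and $e=\sum_b\pi_be_b$. Draw in turn $X\sim P_X$, $B\sim\pi(X)$, $A\sim e_B(\cdot|X)$, and $Y$ from its conditional law given $(X,A)$ under $P$. The triple $(X,A,Y)$ has law $P$, (P1) holds, and $M=\mu$. This gives (P2) and (P3).
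\end{proof}

\begin{lemma}\label{lem:bound}
If the multipliers of $\theta$ are bounded by $L\ge1$, then $|\phi_\theta|\le H$. If $p$ and $p'$ differ by at most $\delta$, and $\xi$ and $\xi'$ by at most $L\delta$, uniformly in every coordinate, then $|\phi_\theta-\phi_{\theta'}|\le H\delta$.
\end{lemma}

\begin{proof}
For each $b$, only one weight $W_{ba}$ is nonzero, and it is at most $1/\eta_0$. Also $2\le K\le1/\eta_0$. Thus
\[
\sum_a|W_{ba}-1|\le\frac2{\eta_0},\qquad
\sum_a|W_{bj}-W_{ba}|\le\frac{K-1}{\eta_0},\qquad
\sum_aW_{ba}|Y-\mu_0(X,a)|\le\frac1{\eta_0}.
\]
As $\eps\le K+1$, we get $|\psi_{jb}|\le L(K+2)(1+1/\eta_0)\le H$. The same estimate applies to $\psi_{jb}-\psi'_{jb}$, with a factor $\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dual}}
\label{app:dual}

For the inequality, apply Lemma~\ref{lem:true} with $j(x)$ the first minimizer of $p_a(x)$ over $a\in\Pi^\star(x)$.

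For the equality, let $\mathcal L(w,\xi)=E\sum_{j,b}w_{jb}\psi_{jb}$, so that $E[\phi_{(p,\xi)}]=\max_{w\in\mathcal W}\mathcal L(w,\xi)$. The function $\mathcal L$ is affine in each argument, weakly continuous in $w$, and continuous in $\xi$ for the supremum norm. By Sion's theorem,
\[
\inf_\xi E[\phi_{(p,\xi)}]=\sup_{w\in\mathcal W}\inf_\xi\mathcal L(w,\xi).
\]
We have $\mathcal L(w,0)=E[1-p_J(X)]$. If $w\in\mathcal W_0$, conditioning on $X$ and using Lemma~\ref{lem:linear} gives $\mathcal L(w,\xi)\ge\mathcal L(w,0)$ for all $\xi$.

If $w\notin\mathcal W_0$, the inner infimum is $-\infty$. To see this, make one of the following choices, set the other multipliers to zero, and let $t\to\infty$.
\begin{itemize}
\item If~\eqref{eq:l1} fails, let $\beta_{jba}$ be $-t$ times the sign of its left side.
\item If~\eqref{eq:l2} fails, let $\omega_{jba}$ be $t$ times the indicator that its left side is negative.
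\item If~\eqref{eq:l3} fails, let $\kappa=t$ and let $\zeta_{jba}$ be $-t$ times the sign of the conditional expectation in it.
\end{itemize}
It follows that $\mathcal W_0=\{w\in\mathcal W:\mathcal L(w,\xi)\ge\mathcal L(w,0)\text{ for all }\xi\}$. This is the intersection of $\mathcal W$ with closed half-spaces, so it is convex and weakly compact. The supremum therefore equals $\max_{w\in\mathcal W_0}\mathcal L(w,0)$. \qed

\medskip
We record two consequences. First, $\cQ$ is the image of $\mathcal W_0$ under a bounded linear map, so it is convex and weakly compact in $L^2(P_X)^K$. Second, in the pilot-free model~\eqref{eq:l1} implies~\eqref{eq:l3}, so Proposition~\ref{prop:dual} holds there with the restriction $\zeta=0$, $\kappa=0$.

\subsection{Proof of Proposition~\ref{prop:formula}}
\label{app:formula}

Let $g$ range over the convex cone $\{\lambda q:\lambda\ge0,\ q\in\cQ\}$. Then
\[
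\Lambda_\alpha(P)=\inf_p\sup_gE\sum_a\big\{p_a(X)+g_a(X)(1-\alpha-p_a(X))\big\}.
\]
The set of all $p$ is convex and weakly compact in $L^2(P_X)^K$, so the infimum and supremum commute. Minimizing pointwise over $p_a\in[0,1]$ gives~\eqref{eq:formula}.

The expression in braces in~\eqref{eq:formula} is at most $\min\{K,\lambda\}-\lambda\alpha$. This function of $\lambda$ has the unique maximizer $K$, where it equals $K(1-\alpha)$. The bound is attained if the uniform law is in $\cQ$.

Conversely, suppose that the supremum is $K(1-\alpha)$, and let $(\lambda_m,q^m)$ be a maximizing sequence. Then $\lambda_m\to K$ and $E\sum_a(1-\lambda_mq_a^m)_+\to0$. Hence $E\sum_a(1/K-q_a^m)_+\to0$. Since the coordinates of $q^m$ sum to one, $q^m$ converges to the uniform law in $L^1$, and so in $L^2$ by boundedness. As $\cQ$ is closed, it contains the uniform law. \qed

\section{Additional technical details}

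\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Part (i).}
Condition on the training fold and let $R=E[\phi_{\hat\theta}(\cD)]$. By Proposition~\ref{prop:dual}, $R\ge0$. Given the calibration fold as well, the probability that some optimal treatment is omitted is
\[
(1-\hat r)\,E\Big[1-\min_{a\in\Pi^\star(X)}\hat p_a(X)\Big]\le(1-\hat r)R .
\]
Hoeffding's lemma~\cite{Hoeffding} states that $E\exp\{t(Z-EZ)\}\le\exp(t^2H^2/2)$ whenever $|Z|\le H$. Apply it to each calibration score with $t=-1/(\ncal\alpha)$. This gives
\[
E[1-\hat r]\le E\exp\Big(1-\frac{\bar\phi}\alpha-\frac{H^2}{2\ncal\alpha^2}\Big)\le\exp(1-R/\alpha).
\]
The probability of an omission is thus at most $R\exp(1-R/\alpha)\le\alpha$, because $t\exp(1-t)\le1$ for all $t\ge0$.

\paragraph{Part (ii): the oracle inequality.}
Since $1-\exp(-t)\le t$,
\[
\hat r\le\frac{(R-\alpha)_+}\alpha+\frac{|\bar\phi-R|}\alpha+\frac{H^2}{2\ncal\alpha^2}.
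\]
Given the data, the expected cardinality is at most $E\sum_a\hat p_a(X)+K\hat r$. With $z=H/(\alpha\sqrt{\ncal})$, we obtain
\[
E|\hat C|\le E[G(\hat\theta)]+K(z+z^2/2).
\]
If $z\le1$, the last term is at most $2Kz$. If $z>1$, then $E|\hat C|\le K\le2Kz$. In both cases $E|\hat C|\le E[G(\hat\theta)]+2Kz$.

Next, $G(\hat\theta)\le\inf_\Theta G+2\sup_\Theta|\hat G-G|$. After the multipliers are divided by $L$, the set $\Theta$ is a subset of $[-1,1]^m$ with $m=N(K+3K^3)+1\le4NK^3$. By Lemma~\ref{lem:bound}, the classes $\{\phi_\theta\}$ and $\{\sum_ap_a\}$ are bounded by $H$. For $\delta\in(0,1]$, each is covered by $(3/\delta)^m$ balls of radius $H\delta$ in the supremum norm. For a class with these two properties, the entropy integral bound~\cite[Theorem~2.14.1]{vdVW} shows that the expected supremum deviation of averages of $n'$ observations from their means is at most $c'H\sqrt{m/n'}$, with $c'$ universal. Hence
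\[
E\sup_\Theta|\hat G-G|\le c'(1+K/\alpha)H\sqrt{2m/n},
\]
and~\eqref{eq:oracle} follows.

\paragraph{Part (ii): the limit.}
Under regular tuning, the last term of~\eqref{eq:oracle} tends to zero. Fix $\delta>0$. By Definition~\ref{def:Lambda} and Proposition~\ref{prop:dual}, there is a bounded parameter $\theta$ with $G(\theta)\le\Lambda_\alpha(P)+\delta$.

Let $\theta_n$ be obtained by averaging $\theta$ over each cell under $P_X$. On null cells, use any value of $\theta$. The constraints on parameters are convex and $L_n\to\infty$, so $\theta_n\in\Theta$ for large $n$. Cell averaging is a contraction of $L^1(P_X)$. It converges to the identity on continuous functions with compact support, and these are dense. Hence $\theta_n\to\theta$ in $L^1(P_X)$. The coefficients of the parameters in $\psi_{jb}$ are bounded, so $G(\theta_n)\to G(\theta)$. Letting $\delta\to0$ proves the claim.

\paragraph{Part (iii).}
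Since $E|\tilde C|=E\sum_a\tilde p_a(X)$, it suffices to prove that $E[\tilde p_J(X)]\ge1-\alpha$ for each $w\in\mathcal W_0$.

We may assume that (P3) is strict. Indeed, let $w^\circ$ be given by Lemma~\ref{lem:true}. By hypothesis it satisfies (P3) strictly. By Lemma~\ref{lem:linear} and the triangle inequality, $(1-t)w+tw^\circ$ belongs to $\mathcal W_0$ and satisfies (P3) strictly for $t\in(0,1)$. As $E[\tilde p_J(X)]$ is affine in $w$, we can then let $t\to0$.

\emph{Step 1: a random law.}
Fix $\delta\in(0,1)$. Since $P_X$ is nonatomic, there is a finite Borel partition of $\mathbb R^d$ into cells of mass at most $\delta$. Attach to the cells independent uniform variables $V=(V_k)$ on $(0,1)$, and order the $K^2$ types. For $x$ in cell $k$, let $T_V(x)=(J_V(x),B_V(x))$ be the $V_k$-quantile of the law of $T$ given $X=x$. This type always has positive conditional probability.

Define a law $P_V$ as follows. Draw $X\sim P_X$. Draw $(A,Y)$ from its conditional law given $X$ and $T=T_V(X)$. Then, independently with probability $\delta$, overwrite $Y$ by $\one\{A=J_V(X)\}$.

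By (P1), the propensity score of $P_V$ is $e_{B_V(x)}(a|x)\ge\eta(a|x)$. Its regression function is
\[
\mu_V(x,a)=(1-\delta)M(x,T_V(x),a)+\delta\one\{a=J_V(x)\}.
\]
By (P2), $J_V(x)$ is the unique optimal treatment under $P_V$, for almost every $x$.

\emph{Step 2: the error budget.}
We have $\int\|\mu_V(x,\cdot)-\mu_0(x,\cdot)\|_1dP_X(x)\le Z+K\delta$, where
\[
Z=\int\|M(x,T_V(x),\cdot)-\mu_0(x,\cdot)\|_1\,dP_X(x).
\]
The mean of $Z$ is the left side of (P3), which is less than $\eps$ and does not depend on $\delta$. The cells contribute independently to $Z$, each by at most $K$ times its mass. Thus $\mathrm{Var}(Z)\le K^2\delta$. By Chebyshev's inequality, $\Pr(P_V\notin\cM)\to0$ as $\delta\to0$.

\emph{Step 3: comparison of two experiments.}
In the first experiment, draw $V$, and then draw the sample and $X_{n+1}$ from $P_V$. By validity and Step~1,
\[
\Pr\big(J_V(X_{n+1})\in\tilde C(X_{n+1})\big)\ge1-\alpha-\Pr(P_V\notin\cM).
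\]
In the second, draw $n+1$ independent copies of $(\cD,T)$, and apply $\tilde C$ to $\cD_1,\dots,\cD_n$. There,
\[
\Pr\big(J_{n+1}\in\tilde C(X_{n+1})\big)=E[\tilde p_J(X)].
\]
In the first experiment the covariates are independent of $V$. Given covariates that lie in distinct cells, the types $T_V(X_i)$ are therefore independent, with the same conditional laws as in the second experiment. The two experiments can thus be coupled to agree unless two covariates share a cell or an outcome is overwritten. Consequently
\[
E[\tilde p_J(X)]\ge1-\alpha-\Pr(P_V\notin\cM)-\binom{n+1}2\delta-n\delta .
\]
Let $\delta\to0$ with $n$ fixed. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

\paragraph{Upper bound.}
Fix $P\in\mathcal H$. We construct an element of $\Theta$ with $\zeta=0$ and $\kappa=0$ to use in~\eqref{eq:oracle}. Since $\eta$ is constant in $x$, the certificate depends on $x$ only through the value $\vartheta=(p,\beta,\omega)$ of the parameter at $x$. Write it as $\phi_\vartheta(a,y)$.

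We first show that bounded multipliers suffice. Consider the polyhedron of pairs $(\vartheta,f)$, with $f\in\mathbb R^{\cA\times\mathcal Y}$, defined by
\[
p\in[0,1]^K,\qquad\omega\ge0,\qquad f\ge\psi_{jb}\ \text{ on }\cA\times\mathcal Y\text{ for all }j,b.
\]
It depends only on $(K,\eta,\mathcal Y)$. By the Minkowski--Weyl theorem, it is the sum of a bounded polytope contained in it and of its recession cone. Let $L_0\ge1$ bound the coordinates of the polytope. An element of the cone has $p=0$, $\omega\ge0$ and
\[
f\ge\sum_a\big\{\beta_{jba}(W_{ba}-1)+\omega_{jba}(W_{bj}-W_{ba})Y\big\}\quad\text{for all }j,b.
\]
As in Lemma~\ref{lem:true}, $P^x$ is a mixture over $b$ of laws with propensities $e_b$ and regression $\mu(x,\cdot)$. Under the $b$th law, the right side has nonnegative mean for $j\in\Pi^\star(x)$. Hence $\int f\,dP^x\ge0$ for almost every $x$. Now decompose $(\vartheta,\phi_\vartheta)$ and discard its component in the cone. This yields $\vartheta'$, bounded by $L_0$, with the same $p$ and with $\int\phi_{\vartheta'}dP^x\le\int\phi_\vartheta\,dP^x$ for almost every $x$.

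Fix $\delta>0$. The proof of Theorem~\ref{thm:main}(ii) and the last sentence of Appendix~\ref{app:dual} give a parameter $\theta$ with finitely many values, $\zeta=0$, $\kappa=0$ and $G(\theta)\le\Lambda_\alpha(P)+\delta$. Replacing each value $\vartheta$ by $\vartheta'$, we may assume that $\theta$ is bounded by $L_0$.

Let $\bar\theta\in\Theta$ be its cell average, which has the same value of $E\sum_ap_a(X)$. Given $X$, draw $X'$ from $P_X$ conditioned on the cell of $X$, so that $X'\sim P_X$. By convexity of $\vartheta\mapsto\phi_\vartheta$ and the smoothness of $P^x$,
\[
E[\phi_{\bar\theta}]\le E\int\phi_{\theta(X')}\,dP^X\le E[\phi_\theta]+2HC_0(\sqrt d\,h)^s .
\]
Therefore $\inf_\Theta G\le\Lambda_\alpha(P)+2KHC_0(\sqrt d\,h)^s/\alpha$. Substituting this and $N=h^{-d}+1$ in~\eqref{eq:oracle} proves (i).

\paragraph{Lower bound.}
We use Assouad's hypercube method, with the same $h$. On $[0,1]^d$, let
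\[
g(x)=c_0\sin(2\pi x_1)\prod_{i\ge2}\sin(\pi x_i),
\]
where $c_0>0$ is a small constant. Attach a sign $\nu_k\in\{-1,1\}$ to each cube $x^{(k)}+[0,h]^d$ of the tiling. On that cube set $\Delta_\nu(x)=\nu_kh^sg((x-x^{(k)})/h)$. Let $X$ be uniform on $[0,1]^d$, and define $P_\nu$ by
\[
\mu(x,1)=1,\qquad\mu(x,2)=\rho_\nu(x)=\rho_0+\Delta_\nu(x),\qquad\rho_0=2\alpha+h^s\int|g| .
\]
For large $n$, both $\rho_0$ and $\rho_\nu$ lie in $[\alpha,1/2]$. The function $\Delta_\nu$ is bounded by $c_0h^s$ and has Lipschitz constant $O(c_0h^{s-1})$. Hence $P_\nu\in\mathcal H$ for small $c_0$. By~\eqref{eq:binary}, $q\in\cQ$ if and only if $q_2\le\rho_\nu$ almost everywhere.

Let $v^*_\nu=\one\{\Delta_\nu<0\}$. Then $E[v_\nu^*]=1/2$ and $E[\rho_\nu v_\nu^*]=\alpha$. Thus $p=(1,1-v_\nu^*)$ is feasible in Definition~\ref{def:Lambda}, and $\Lambda_\alpha(P_\nu)\le3/2$.

For a valid procedure, let $v_{\nu,a}(x)=\Pr(a\notin\tilde C(x))$ under $P_\nu$. Apply Theorem~\ref{thm:main}(iii) with $q_2=\rho_\nu$, and use $1-\rho_\nu\ge\rho_0$. This gives
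\[
\rho_0E[v_{\nu,1}+v_{\nu,2}]\le\alpha-E[\Delta_\nu v_{\nu,2}]
=\frac{\rho_0}2-E\big[|\Delta_\nu|\,|v_{\nu,2}-v_\nu^*|\big].
\]
Since $E|\tilde C|=2-E[v_{\nu,1}+v_{\nu,2}]$ and $\rho_0\le1$,
\begin{equation}\label{eq:regret}
E|\tilde C|-\Lambda_\alpha(P_\nu)\ge E\big[|\Delta_\nu|\,|v_{\nu,2}-v_\nu^*|\big].
\end{equation}
Let $\nu$ and $\nu'$ differ on one cube. The Kullback--Leibler divergence between the two sample laws is $O(nc_0^2h^{2s+d}/\alpha)$, which is at most $1/2$ for small $c_0$. Pinsker's inequality gives $|v_{\nu,2}-v_{\nu',2}|\le1/2$. Almost everywhere on that cube, $v_\nu^*=1-v_{\nu'}^*$, and so
\[
|v_{\nu,2}-v_\nu^*|+|v_{\nu',2}-v_{\nu'}^*|\ge1/2 .
\]
As $|\Delta_\nu|$ does not depend on $\nu$, the average over $\nu$ of the right side of~\eqref{eq:regret} is at least $\frac14h^s\int|g|$. This proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:needed}}
\label{app:needed}

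It suffices to show that $\Pr(j\in\tilde C(X_{n+1}))\ge1-\alpha$ under $P$ for each $j\in\cA$.

(a) With probability $\delta$, overwrite $Y$ by $(2/\delta)\one\{A=j\}$. Under the new law, $j$ is the unique optimal treatment everywhere. The sample law changes by at most $n\delta$ in total variation. Let $\delta\to0$.

(b) Take cells and uniform variables $V$ as in the proof of Theorem~\ref{thm:main}(iii). For $x$ in cell $k$, let $b$ be the $V_k$-quantile of $e(\cdot|x)$. Given $X=x$, set $A=b$ with probability $1-\delta$, and draw $A$ uniformly otherwise. If $A=b$, then with probability $1-\delta$ draw $Y$ from its conditional law under $P$. In all other cases set $Y=\one\{A=j\}$.

For every $V$, this law belongs to class (b). If $b=j$, the mean of treatment $j$ is at least $\delta$ and the other means are zero. If $b\ne j$, its mean is one and the others are at most $1-\delta$. So $j$ is the unique optimal treatment, and it is included with probability at least $1-\alpha$. After averaging over $V$, the law of the sample and $X_{n+1}$ is within $\binom{n+1}2\delta+2n\delta$ of their law under $P$, by the same coupling as before. Let $\delta\to0$. \qed

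\subsection{Proof of Theorem~\ref{thm:hall}}
\label{app:hall}

Here $e_b=e$ for all $b$. Thus (P1) says that $T$ and $A$ are independent given $X$, and (P3) is void. We work conditionally on $X=x$ and omit $x$. Write $q(S)=\sum_{j\in S}q_j$ and $z_{ja}=E[Y\one\{J=j\}\mid A=a]$.

\paragraph{Necessity.}
Given $A=a$, the integral of $Y$ over any event of probability $t$ lies between $\ell_a(t)$ and $u_a(t)$. By independence, $\Pr(J\in S\mid A=a)=q(S)$ and $z_{ja}=\sum_b\Pr(T=(j,b))M((j,b),a)$. Hence (P2) gives $z_{ja}\le z_{jj}$, and
\[
\ell_a(q(S))\le\sum_{j\in S}z_{ja}\le\sum_{j\in S}z_{jj}\le\sum_{j\in S}u_j(q_j).
\]

\paragraph{Sufficiency.}
Fix $a$. For an ordering $\tau$ of $\cA\setminus\{a\}$, cut $[0,1]$ into consecutive intervals of lengths $q_{\tau(1)},\dots,q_{\tau(K-1)},q_a$, and label each by its treatment. For $j\ne a$, let $z_j^\tau$ be the integral of $F_a^{-1}$ over the interval labelled $j$. We claim that some convex combination of the vectors $z^\tau$ is coordinatewise at most $\bar u=(u_j(q_j))_{j\ne a}$.

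Otherwise, their convex hull is strictly separated from the closed convex set $\{z:z\le\bar u\}$. This gives a vector $c\ge0$ with $c\cdot z^\tau>c\cdot\bar u$ for every $\tau$. Choose $\tau$ so that $c_{\tau(1)}\ge\dots\ge c_{\tau(K-1)}$. Put $S_k=\{\tau(1),\dots,\tau(k)\}$ and $d_k=c_{\tau(k)}-c_{\tau(k+1)}\ge0$, with the convention $c_{\tau(K)}=0$. Summation by parts and~\eqref{eq:hall} give
\[
c\cdot z^\tau=\sum_{k=1}^{K-1}d_k\,\ell_a(q(S_k))\le\sum_{k=1}^{K-1}d_k\sum_{j\in S_k}u_j(q_j)=c\cdot\bar u,
\]
a contradiction.

Among the convex weights that satisfy the claim, take those of smallest Euclidean norm. They are measurable in $x$. Indeed, they are the limit as $m\to\infty$ of the unique minimizers over the simplex of $\|\lambda\|^2+m\|(\sum_\tau\lambda_\tau z^\tau-\bar u)_+\|^2$, and these minimizers are continuous in $((z^\tau)_\tau,\bar u)$.

Now draw $(X,A)$ from $P$ and an independent uniform variable $V$, and set $Y=F_{X,A}^{-1}(V)$. Given $(X,A)$, draw $\tau$ from these weights, independently of $V$. Let $J$ be the label of the interval containing $V$, and let $B=1$. Then $\cD\sim P$ and $\Pr(J=j\mid X,A)=q_j(X)$, which gives (P1). In arm $j$ the interval labelled $j$ comes last, so $z_{jj}=u_j(q_j)$. For $a\ne j$, the claim gives $z_{ja}\le u_j(q_j)$. Dividing by $q_j$ wherever it is positive gives (P2). \qed

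\end{document}
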